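# PrivLin: Differentially Private Confidence Intervals from Black-Box Estimators at the Sharp Nuisance Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust confidence intervals (CIs) for the average treatment effect (ATE) are efficient when the rate exponents of the two nuisance learners sum to more than $1/2$. We determine what replaces this rule under $\varepsilon$-differential privacy when the learners are black boxes. Our framework, PrivLin, privatizes any asymptotically linear estimator with a bounded influence function, without knowing that function. It (i) releases a private estimate, (ii) releases a private standard deviation, and (iii) combines them into a CI of the non-private asymptotic length. If the estimator tolerates a vanishing amount of sampling bias, its remainder enters at sample size about $n\sqrt\varepsilon$, rather than the $n\varepsilon$ of subsample-and-aggregate. For the ATE with $\varepsilon=n^{-\kappa}$, the threshold $1/2$ becomes $1/(2-\kappa)$, and we prove that this is sharp. Robustness to gross errors, the usual basis for calibrating privacy noise, brings no such gain: its sharp threshold is $1/(2-2\kappa)$, the same as with no robustness.

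## 1 Introduction

CIs for the ATE are commonly built on the augmented inverse probability weighted (AIPW) estimator. Suppose the outcome regression and the propensity score are learned at rates $n^{-\beta_\mu}$ and $n^{-\beta_\pi}$. The cross-fitted interval is then valid and efficient whenever $\beta_\mu+\beta_\pi>1/2$, whichever learners are used (Chernozhukov et al., 2018).

When the records are sensitive, the interval should also satisfy differential privacy (DP). Schröder, Hartenstein and Feuerriegel (2025) propose PrivATE, which adds noise proportional to the *gross-error sensitivity* of the AIPW score. They argue that, under the usual rate condition, the nuisance learners can be ignored in the privacy analysis.

The difficulty is that rates and influence functions describe an estimator on independent draws from a *population*. DP concerns changes to the *realized dataset*, chosen after seeing it. We therefore ask: **which population-level guarantees on a black-box learner allow efficient private inference, and at which rates?**

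The standard model-agnostic solution trains on about $1/\varepsilon$ disjoint blocks, so each model sees only $n\varepsilon$ records. This is costly when many analyses share one privacy budget.

We show that $n\sqrt\varepsilon$ records can be used if the learners tolerate slight *sampling bias*, meaning that a small part of the population is dropped or reweighted. Write $\varepsilon=n^{-\kappa}$ with $0\le\kappa<1/2$, the range in which privacy noise is negligible for a sample mean. Every threshold below is sharp.

| The learners keep their rates under | Usable training size, up to logarithms | Threshold for $\beta_\mu+\beta_\pi$ |
|---|---|---|
| the true law only | $n\varepsilon$ | $1/(2-2\kappa)$ |
| 5% gross errors | $n\varepsilon$ | $1/(2-2\kappa)$ |
| sampling bias of size $\log^2(n)/(n\varepsilon)$ | $n\sqrt\varepsilon$ | $1/(2-\kappa)$ |
| any change of 5% in total variation | $n\sqrt\varepsilon$ | $1/(2-\kappa)$ |

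As $\kappa\to1/2$, the first two rows demand parametric rates from both learners. In the last two rows, $n^{-1/3}$ rates suffice for every $\kappa<1/2$.

**Main contributions:** (1) We prove that stability under sampling bias implies stability of the subsampled estimator under worst-case deletions (Theorem 4.3). (2) We use this to privatize asymptotically linear black-box estimators at full-sample efficiency (Theorems 4.6–4.8). (3) We prove matching lower bounds for the ATE (Theorem 5.1).

## 2 Related work

**Private ATE estimation:** Lee et al. (2019) privatize a parametric propensity model, Guha and Reiter (2025) aggregate over data splits, and Stewardson et al. (2026) use blocking. Kormos and van der Vaart (2026) study double robustness under local privacy. Lebeda et al. (2025) allow arbitrary learners, but need about $\sqrt n$ folds to make the privacy noise comparable to the sampling error.

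**Private evaluation of black boxes:** Subsample-and-aggregate is due to Nissim et al. (2007), and Smith (2011) showed that it can preserve asymptotic normality. Linder et al. (2025), building on Fang et al. (2022), privatize any function that is stable under deletions. Our Lemma 4.4 is a version of their mechanism. Steinke and Steinke (2026) use subsamples of any size $m$, but their guarantee needs the black box to fail with probability exponentially small in $m/(n\varepsilon)$. Brown et al. (2026) treat monotone statistics.

**Robustness and privacy:** Influence functions were linked to DP by Dwork and Lei (2009), Chaudhuri and Hsu (2012) and Avella-Medina (2021). The reductions of Hopkins et al. (2023) and Asi et al. (2023) assume robustness to corruption of the realized sample. Following Blanc et al. (2022), Blanc and Valiant (2025) derive such robustness from its population version by subsampling. For deletions they require $n\gtrsim m^4$, whereas root-$n$ inference needs $m>\sqrt n$ here.

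**Research gap:** To our knowledge, these works give neither a polynomial improvement on $n\varepsilon$ from population-level stability in the root-$n$ regime, nor the resulting sharp rate condition.

## 3 Problem formulation

**Notation:** We write $Pf=\int f\,dP$, and TV denotes total variation distance. Constants $C$ may change between occurrences. They are universal, except that in statements about AIPW they may depend on the overlap bound.

**Setting:** The dataset $D=(Z_1,\dots,Z_n)$ is i.i.d. from $P$ on an arbitrary measurable space $\mathcal Z$. For the ATE, $Z=(X,A,Y)$ with $A\in\{0,1\}$ and $|Y|\le1$. Let $\mu(x,a)=\mathbb E[Y\mid X=x,A=a]$. We assume that $\pi(x)=P(A=1\mid X=x)$ lies in $[\pi_0,1-\pi_0]$ for a known constant $0<\pi_0\le1/4$. Under consistency and unconfoundedness, the ATE is $\tau=P\Gamma$, where

$$\Gamma(z)=\mu(x,1)-\mu(x,0)+\frac{a\,(y-\mu(x,1))}{\pi(x)}-\frac{(1-a)(y-\mu(x,0))}{1-\pi(x)}.$$

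**Objective:** We treat any target $\tau=P\Gamma$ with an unknown score $\Gamma$, which may depend on $P$. We know only bounds $|\Gamma|\le B$ and $\sup\Gamma-\inf\Gamma\le2\gamma$, with $\gamma\le B$. A bound on the gross-error sensitivity $\sup|\Gamma-\tau|$ can serve as $\gamma$. For the ATE, $B=\gamma=2+2/\pi_0$ works.

### 3.1 Differential privacy

**Definition 3.1** (Dwork et al., 2006). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr(\mathcal M(D)\in E)\le e^\varepsilon\Pr(\mathcal M(D')\in E)+\delta$$
for all events $E$ and all datasets $D,D'$ that differ in one record. It is $\varepsilon$-DP if $\delta=0$.

Throughout, $\varepsilon\le1$. Our mechanism is $\varepsilon$-DP, and our lower bounds allow any $\delta\le\varepsilon$.

### 3.2 Problem statement

Fix $B$ and $\alpha\in(0,1/2)$. Consider models $\mathcal P_n$ on which $\sigma_P^2=\operatorname{Var}_P\Gamma$ is bounded away from zero, and let $z_\alpha$ be the $(1-\alpha/2)$ standard normal quantile. A CI is *efficient* if, uniformly over $\mathcal P_n$, its coverage tends to $1-\alpha$ and its length is $(2z_\alpha\sigma_P+o_P(1))/\sqrt n$.

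We are given a possibly randomized estimator $T:\mathcal Z^m\to\mathbb R$. We seek an efficient CI whose privacy holds for every $T$ and every dataset.

## 4 The PrivLin framework

### 4.1 Overview

For each way of deleting $k\approx\log(n)/\varepsilon$ records, PrivLin evaluates $T$ on the size-$m$ subsamples of the remaining records. It then fits one score per record to these values. Step ① releases the mean of the fitted scores, Step ② releases their standard deviation, and Step ③ forms the CI. The main work is to show that all deletions give nearly the same fit.

### 4.2 Mathematical preliminaries

**Definition 4.1.** For $\eta\in(0,1]$, the *sampling-bias* and *gross-error* neighborhoods of $P$ are
$$\mathcal S_\eta(P)=\{Q\ll P:\ dQ/dP\le2,\ \mathrm{TV}(Q,P)\le\eta\},\qquad \mathcal G_\eta(P)=\{(1-\eta)P+\eta H\},$$
where $H$ ranges over all laws.

Sampling bias introduces no outliers. For example, the mean of a variable with variance $\sigma^2$ moves by at most $\sigma\sqrt{2\eta}$ on $\mathcal S_\eta(P)$, but can move arbitrarily far on $\mathcal G_\eta(P)$.

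**Definition 4.2.** The estimator $T$ is *$(\rho,\alpha_0)$-linear* on a set of laws $\mathcal Q$ if, for every $Q\in\mathcal Q$,
$$\Pr_{Q^m}\Big(\Big|T-\frac1m\sum_{i=1}^m\Gamma(Z_i)\Big|>\rho\Big)\le\alpha_0 .$$
Here $\Gamma$ is the score at $P$.

From now on, $\log n\le m\le n/4$ and $1\le k\le n/4$. The letter $S$ ranges over the $k$-subsets of $[n]$. Put
$$\mathrm{Err}=\frac{k}{\eta n}+\Big(\frac{km^2}{n^2}\Big)^{1/5}\log n .$$

**Theorem 4.3** (From sampling bias to worst-case deletions). *Let $h:\mathcal Z^m\to[0,1]$ be symmetric and measurable. Let $U_h(D,S)$ be its average over all $m$-subsets of the records outside $S$. Then*
$$\mathbb E\max_S U_h(D,S)\ \le\ \sup_{Q\in\mathcal S_\eta(P)}Q^mh+C\cdot\mathrm{Err}.$$

*Proof.* See Supplement B.2.1. ∎

**Remark:** A random subsample meets $S$ with probability at most $km/n$. This gives the elementary bound
$$(1-km/n)\ \mathbb E\max_SU_h(D,S)\le P^mh, \tag{1}$$
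which is useful for $m\ll n/k$. Theorem 4.3 reaches $m\approx n/\sqrt k$. Intuitively, a subsample is affected by $km/n$ deletions, so they convey about that many bits about $D$. Only a fraction $m/n$ of those bits concerns the subsample itself.

Next we turn stability under deletions into privacy. Set $k=2\lceil12\log(n)/\varepsilon\rceil$. Let $f(D,S)\in[-B,B]$ depend only on the records outside $S$. For $0\le j\le k$, define
$$u_j(D)=\min_{|S_0|\le j}\ \max_{S\supseteq S_0}f(D,S)+\frac Bn\Big(1-\frac{2j}k\Big).$$
Let $\ell_D(y)$ be the least $j$ with $u_j(D)\le y$, or $k+1$ if there is none. The procedure $\mathrm{Release}(f)$ samples from the density proportional to $\exp(-\varepsilon|\ell_D(y)-k/2|/4)$ on $|y|\le B+B/n$.

**Lemma 4.4.** *$\mathrm{Release}(f)$ is $\varepsilon/2$-DP. With probability at least $1-1/n$, its output lies in $[\min_Sf-B/n,\ \max_Sf+B/n]$.*

*Proof.* See Supplement B.1.1. ∎

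### 4.3 Framework

#### ① Private point estimation

Fix $S$, and let $I$ be a uniformly random ordered $m$-subset of $S^c$. For $g\in\mathbb R^{S^c}$, write $g_I=m^{-1}\sum_{i\in I}g_i$. Write $\bar g$ and $\mathrm{sd}(g)$ for the mean and standard deviation of all its entries.

The *loss* of $g$ is the least $r\ge0$ such that
$$\Pr\big(|T(D_I)-g_I|>r\big)\le1/300,$$
where the probability is over $I$ and the coins of $T$. Let $\hat g^S$ minimize the loss over all $g\in[-B,B]^{S^c}$ with $\max g-\min g\le2\gamma$. The loss is continuous, so a minimizer exists, and we break ties lexicographically. This is a least-quantile regression in the sense of Rousseeuw (1984). We output
$$\hat\tau_{\rm DP}=\mathrm{Release}\big(S\mapsto\text{mean of }\hat g^S\big).$$

The next lemma shows that the fit recovers the mean of the true scores to order $\rho+\gamma/m$, although $T$ itself may fluctuate at order $m^{-1/2}$.

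**Lemma 4.5.** *Let $e\in\mathbb R^{S^c}$ satisfy $\max e-\min e\le4\gamma$ and $\Pr(|e_I|>2\rho)\le1/150$. Then $|\bar e|\le4(\rho+\gamma/m)$ and $\mathrm{sd}(e)\le6\sqrt m\,(\rho+\gamma/m)$.*

*Proof.* See Supplement B.1.2. ∎

**Theorem 4.6** (Privatization preserves linearity). *The estimate $\hat\tau_{\rm DP}$ is $\varepsilon/2$-DP for every $T$. If $T$ is $(\rho,\alpha_0)$-linear on $\mathcal S_\eta(P)$, then with probability at least $1-C(\alpha_0+\mathrm{Err})$,*
$$\Big|\hat\tau_{\rm DP}-\frac1n\sum_{i=1}^n\Gamma(Z_i)\Big|\le4\rho+\frac{4\gamma}m+\frac{2\gamma k+B}{n}.$$
*If $km\le n/2$, linearity on $\{P\}$ suffices, and the probability is at least $1-C(\alpha_0+1/n)$.*

*Proof.* See Supplement B.2.2. ∎

The linear term uses all $n$ records, and the mechanism needs none of $\Gamma$, $\rho$ or $\eta$.

**Remark:** For $\gamma=0$, linearity just says that $T$ is accurate. So any estimator that is accurate under sampling bias $\eta$ with $m$ records has a private counterpart with
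$$n=\tilde O\big(m/\sqrt\varepsilon+1/(\eta\varepsilon)\big)$$
records, where $\tilde O$ hides logarithms. Subsample-and-aggregate needs about $m/\varepsilon$. Conversely, by fact (A1) in Supplement A, every accurate private estimator tolerates sampling bias $\eta\ll1/(n\varepsilon)$.

#### ② Private variance estimation

We output $\hat\sigma_{\rm DP}=\max\{0,\mathrm{Release}(S\mapsto\mathrm{sd}(\hat g^S))\}$. Let $\sigma_n$ be the standard deviation of $\Gamma(Z_1),\dots,\Gamma(Z_n)$.

**Theorem 4.7** (Private standard deviation). *The estimate $\hat\sigma_{\rm DP}$ is $\varepsilon/2$-DP for every $T$. Under either hypothesis of Theorem 4.6, and with the probability stated there,*
$$|\hat\sigma_{\rm DP}-\sigma_n|\le C\big(\sqrt m\,\rho+\gamma/\sqrt m+\gamma\sqrt{k/n}+B/n\big).$$

*Proof.* See Supplement B.2.2. ∎

#### ③ Constructing the CI

The interval is
$$\mathrm{CI}_{\rm DP}=\big[\hat\tau_{\rm DP}\pm z_\alpha\hat\sigma_{\rm DP}/\sqrt n\big].$$

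For the ATE, we take $T$ to be two-fold cross-fitted AIPW, with predictions clipped to the known ranges. We say that the learners *have rates $\beta_\mu,\beta_\pi\in(0,1/2]$ on $\mathcal Q$ at size $t$* if, when trained on $t$ draws from $Q$,
$$\max_a\|\hat\mu(\cdot,a)-\mu(\cdot,a)\|_{L^2(P)}\le t^{-\beta_\mu},\qquad\|\hat\pi-\pi\|_{L^2(P)}\le t^{-\beta_\pi}$$
with probability $1-o(1)$, uniformly over $P\in\mathcal P_n$ and $Q\in\mathcal Q(P)$.

**Theorem 4.8** (Efficient private CIs). *Let $\varepsilon=n^{-\kappa}$ with $0\le\kappa<1/2$. Consider either setting:*

- *(a) $m=2\lfloor n\sqrt\varepsilon/\log^4n\rfloor$ and $\mathcal Q(P)=\mathcal S_\eta(P)$, with $\eta=\log^2(n)/(n\varepsilon)$;*
- *(b) $m=2\lfloor n/(4k)\rfloor$ and $\mathcal Q(P)=\{P\}$.*

*Then $\mathrm{CI}_{\rm DP}$ is $\varepsilon$-DP. It is efficient whenever $T$ is $(o(n^{-1/2}),o(1))$-linear on $\mathcal Q(P)$, uniformly over $\mathcal P_n$. For the ATE, this holds if the learners have rates on $\mathcal Q$ at size $m/2$ with*
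$$\beta_\mu+\beta_\pi>\frac1{2-\kappa}\ \text{ in (a)},\qquad\beta_\mu+\beta_\pi>\frac1{2-2\kappa}\ \text{ in (b)}.$$

*Proof.* See Supplement B.2.3. ∎

**Remark:** Ordinary agnostic guarantees imply the stability needed in (a). Suppose a learner has excess squared loss at most $r^2$ under $Q$, relative to a class containing the true nuisance of $P$. Losses lie in $[0,4]$, so its excess loss under $P$ is at most $r^2+8\eta$. Since $\sqrt\eta$ is polynomially smaller than $n^{-1/4}$, any two such learners with exponents above $1/(4-2\kappa)$ qualify.

## 5 Optimality

The next result applies to all private mechanisms, including those that know the model and ignore the learners.

**Theorem 5.1** (Lower bounds). *Let $\varepsilon\in[1/n,1]$, $\delta\le\varepsilon$ and $r_\mu,r_\pi\in(0,1/4]$, all possibly depending on $n$. Consider either setting:*

- *(a) $m_0=2\lceil n\sqrt\varepsilon\log^3n\rceil$ and $\mathcal Q(P)=\{Q:\mathrm{TV}(Q,P)\le1/20\}$;*
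- *(b) $m_0=2\lceil n\varepsilon\log^3n\rceil$ and $\mathcal Q(P)=\mathcal G_{1/20}(P)$.*

*For large $n$, there are ATE models $\mathcal P_n$ with $\tau=\pm2r_\mu r_\pi$, and learners, such that:*

1. *With fewer than $m_0$ records, the learners have sup-norm errors at most $r_\mu$ and $r_\pi$. With at least $m_0$ records from any $Q\in\mathcal Q(P)$, they are exact with probability at least $1-1/n$.*
2. *Every $(\varepsilon,\delta)$-DP guess of the sign of $\tau$ has worst-case error probability at least $1/2-o(1)$.*
3. *Every $(\varepsilon,\delta)$-DP interval with uniform coverage $1-\alpha-o(1)$ has, for some $P\in\mathcal P_n$, length at least $4r_\mu r_\pi$ with probability at least $1-2\alpha-o(1)$.*

*Proof.* See Supplement B.2.4. ∎

**Sharpness of the thresholds:** Take $r_\mu=m_0^{-\beta_\mu}$ and $r_\pi=m_0^{-\beta_\pi}$. The learners then have rates $\beta_\mu,\beta_\pi$ at every size. We get $r_\mu r_\pi\gg n^{-1/2}$ when $\beta_\mu+\beta_\pi<1/(2-\kappa)$ in (a), and when $\beta_\mu+\beta_\pi<1/(2-2\kappa)$ in (b). Together with Theorem 4.8, this proves all four rows of the table in Section 1.

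**Consequence for PrivATE:** Take setting (a) with $0<\kappa<1/2$, $\delta=n^{-2}$ and $1/2<\beta_\mu+\beta_\pi<1/(2-\kappa)$. On the full sample, the learners are exact with high probability. PrivATE adds noise of order $\log(n)/(n\varepsilon)=o(n^{-1/2})$, so it recovers the sign of $\tau$. By part 2, it is not $(\varepsilon,\delta)$-DP with these learners. Its privacy claim therefore cannot follow from convergence rates alone.

## 6 Discussion

**Impact and limitations:** The results settle a statistical question. As stated, PrivLin enumerates subsamples and deletion sets and takes exponential time. The query lower bounds of Steinke and Steinke (2026) suggest that fast versions will need more than black-box access. Our lower bounds are worst-case over models, so particular nuisance classes may allow more. We have not optimized logarithmic factors or treated equality in the thresholds.

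**Conclusion:** For black-box estimators, gross-error sensitivity controls the privacy cost of the linear term. The cost of the remainder depends on tolerance to sampling bias. This raises the usable training size from $n\varepsilon$ to $n\sqrt\varepsilon$, and tolerance to arbitrary small changes of the population cannot raise it further.

## Supplement A: Background

We use the following standard facts.

**(A1)** Privacy budgets add under composition and are preserved by post-processing. If $\delta\le\varepsilon\le1$, changing one record changes the output law by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in TV. So two random datasets that can be coupled to differ in $t$ records on average give output laws within $3\varepsilon t$.

**(A2)** A convex function of a sample mean has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4).

**(A3)** (Donsker–Varadhan) $\mathrm{KL}(Q\|Q')\ge Qf-\log Q'e^f$.

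**(A4)** For finite measures on a countable set, let $H^2(\nu,\nu')=\sum(\sqrt\nu-\sqrt{\nu'})^2$. Then $H^2\le\|\nu-\nu'\|_1$. By Cauchy–Schwarz,
$$|\nu f-\nu'f|\le H(\nu,\nu')\,(2\nu f^2+2\nu'f^2)^{1/2}.$$

## Supplement B: Proofs

### B.1 Proofs of the supporting lemmas

#### B.1.1 Proof of Lemma 4.4

Let $D,D'$ differ in record $i$, and let $|S_0|\le j<k$. Every $S\supseteq S_0\cup\{i\}$ has $f(D',S)=f(D,S)$. Hence $u_{j+1}(D')\le u_j(D)$, and by symmetry $|\ell_D-\ell_{D'}|\le1$. The unnormalized density and its integral each change by a factor of at most $e^{\varepsilon/4}$. This proves privacy.

Consecutive levels satisfy $u_{j-1}-u_j\ge2B/(nk)$. So the unnormalized density equals one on an interval of at least this length. Outside
$$[u_k,u_0)=[\min_Sf-B/n,\ \max_Sf+B/n),$$
it is at most $e^{-\varepsilon k/8}\le n^{-3}$, on a set of length at most $2B$. The failure probability is at most $nk\cdot n^{-3}\le1/n$. ∎

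#### B.1.2 Proof of Lemma 4.5

Let $r^2=\mathbb Ee_I^2$. Since $m\le|S^c|/2$, we have $\operatorname{Var}(e_I)\ge\mathrm{sd}(e)^2/(2m)$. Thus $|\bar e|\le r$ and $\mathrm{sd}(e)^2\le2mr^2$. It suffices to show that $r>4\gamma/m$ implies $r\le4\rho$.

Suppose $r>4\gamma/m$. By (A2),
$$\mathbb E(e_I-\bar e)^4\le\frac{3\,\mathrm{sd}(e)^4}{m^2}+\frac{16\gamma^2\mathrm{sd}(e)^2}{m^3}\le14r^4,$$
so $\mathbb Ee_I^4\le81r^4$. The Paley–Zygmund inequality gives
$$\Pr(|e_I|>r/2)\ge(3/4)^2/81=1/144>1/150 .$$
Hence $r/2<2\rho$. ∎

### B.2 Proofs of the main theorems

#### B.2.1 Proof of Theorem 4.3

We gradually replace the dataset by the population, while an adversary reweights both at a price. The replacement is inspired by the greedy argument of Mathieu and Schudy (2008). Its error is bounded by Maurey-type sampling and chaining.

**Step 0: Reductions.** We may assume that $\mathcal Z$ is finite and that $P$ has full support. To see this, let $h'$ be the conditional expectation of $h$ given the cells of its arguments in a finite partition of $\mathcal Z$. We can make $\|h-h'\|_{L^1(P^m)}$ arbitrarily small, and the left side of the theorem changes by at most $\binom nm$ times this norm. Moreover, $Q^mh'=Q^mh$ whenever $dQ/dP$ is constant on cells.

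Set
$$L=2\log n,\qquad M=8m,\qquad p=\frac{16m}n,\qquad u=p^2k,$$
$$K=\min\Big\{m\eta,\ \frac{u^{4/5}}{pL}\Big\},\qquad c=\frac1K,\qquad\lambda=(pKL)^{1/4}\le u^{1/5}.$$
Each of $pk/K$, $\lambda L$ and $k/n$ is at most $C\cdot\mathrm{Err}$. We may assume $u^{1/5}L\le1/4$, since otherwise the claim is trivial. Then $\lambda L\le1/4$, $\lambda\le1/8$ and $p\le1/100$. We may also assume $K\ge1$, since otherwise $km/n\le pk/K$ and (1) gives the claim. Note that $e^{-L}\le c^2$.

Extend $h$ to finite multisets by averaging over their $m$-subsets, with $h=0$ on multisets of size below $m$.

**Step 1: The interpolation.** Let $D'$ consist of $N\sim\mathrm{Poisson}(n/2)$ independent draws from $P$. For $s\in[0,1]$, define two kinds of *sites* $j$, each with a value $z_j$, a weight $w_j$ and a share $b_j$.

- Each record of $D'$ is a *data site*, with $w_j=p$ and $b_j=s$.
- Each $z\in\mathcal Z$ is a *population site*, with $z_j=z$, $w_j=MP(z)$ and $b_j=1-s$.

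Choose multipliers $x_j\in[0,W_s]$, where $W_s=3/2-s/4$. Form a random multiset $\Xi$ by letting each site independently contribute copies of $z_j$. The number of copies has mean $b_jw_jx_j$. It is Bernoulli for data sites and Poisson for population sites. With $\varphi(x)=|x-1|+(x-1)^2/2$, let
$$\Phi(s)=\max_x\Big\{\mathbb E[h(\Xi)\mid D']-c\sum_jb_jw_j\varphi(x_j)\Big\}.$$
The choice $x\equiv1$ has nonnegative value, so every maximizer satisfies
$$\sum_jb_jw_j|x_j-1|\le K. \tag{2}$$
Rescaling the multipliers by $W_s$ shows that $\Phi$ is Lipschitz in $s$, with constant $C(pN+M)$.

**Step 2: The endpoints.** At $s=0$, (2) gives $P|x-1|\le\eta/8$. The law $Q$ with density $x/Px$ therefore lies in $\mathcal S_\eta(P)$. Given its size, $\Xi$ is i.i.d. from $Q$. Hence
$$\Phi(0)\le\sup_{Q\in\mathcal S_\eta(P)}Q^mh. \tag{3}$$

At $s=1$, obtain $D'$ by picking $N$ records of $D$ at random, adding fresh draws if $N>n$. The latter has probability at most $2/n$. Let $S$ maximize $U_h(D,S)$. Set $x_j=0$ on the records from $S$ and $x_j=1$ elsewhere, at a penalty of at most $3cpk/2$.

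Given $D$, the event $N\le n$ and the size $|\Xi|$, the multiset $\Xi$ is a uniform subset of the records outside $S$. Its size is a $\mathrm{Poisson}(8m)$ variable minus a count with mean at most $pk$. So $\Pr(|\Xi|<m)\le e^{-m}+pk/(3m)$. It follows that
$$\mathbb E\max_SU_h(D,S)\le\mathbb E\Phi(1)+C\cdot\mathrm{Err}. \tag{4}$$

**Step 3: The derivative.** There are countably many values of $D'$. So for almost every $s\in(0,1)$, $\Phi$ is differentiable at $s$ for all of them. Fix such an $s$ and a maximizer $x=x(D')$, and put $b=\min\{s,1-s\}$.

For a data site, let $\Xi^{j}$ be $\Xi$ without that site's contribution. For a population site, let $\Xi^j=\Xi$. The derivative of $\mathbb E[h(\Xi)\mid D']$ with respect to the mean count of site $j$ is
$$d_j=\mathbb E[h(\Xi^j+z_j)-h(\Xi^j)\mid D'].$$
Define
$$\psi(y)=\tfrac32c+\max_{0\le x\le W_s}\{xy-c\varphi(x)\}.$$
The maximizer is $\psi'(y)$, which equals $1+\operatorname{sign}(y)(|y|/c-1)_+$ clipped to $[0,W_s]$. Thus $\psi$ is convex, nondecreasing and $\frac32$-Lipschitz. It vanishes for $y\le-2c$, and $\psi'$ is $K$-Lipschitz.

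The first-order conditions give $x_j=\psi'(d_j)$. Call a site *dropped* if $x_j<1/2$, and *kept* otherwise. Dropped sites have $d_j<0$, and sites with $d_j>3c/2$ have $x_j=W_s\ge5/4$. By (2),
$$\sum_{\text{dropped}}w_j+\sum_{d_j>3c/2}w_j\le4K/b. \tag{5}$$

At time $s-t$, the multipliers $x_j+(t/4)\mathbf 1\{d_j>2c\}$ are feasible. Evaluate the objective there and let $t\downarrow0$. Since $\varphi'(W_s)\le2$ and $\mathbb E[pN]=M$, we obtain
$$\mathbb E\Phi'(s)\le\Delta-\Lambda/4, \tag{6}$$
where
$$\Delta=\mathbb E\Big[\sum_{\text{data}}w_j\psi(d_j)-\sum_{\text{pop}}w_j\psi(d_j)\Big],\qquad\Lambda=\mathbb E\sum_jb_jw_j(d_j-2c)_+ .$$
We will show that $\Delta\le\Lambda/4+C\lambda/b$.

**Step 4: Replicas.** A *replica* $\Theta$ is drawn like $\Xi$ with all mean counts doubled, and $\Theta^j$ is defined like $\Xi^j$. For a multiset $\theta$, let $\theta^\circ$ retain each element independently with probability $1/2$. Put
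$$\xi(\theta,z)=\mathbb E[h(\theta^\circ+z)-h(\theta^\circ)]\in[-1,1].$$
Given $D'$, the variable $\xi(\Theta^j,z_j)$ has mean $d_j$. Let $v_j$ be its second moment.

View $h(\theta^\circ)$ as a function of independent retention signs. Its first-order Fourier coefficients are $\xi(\theta-y,y)/2$ for $y\in\theta$, and its variance is at most $1/4$. Bessel's inequality gives $\sum_{y\in\theta}\xi(\theta-y,y)^2\le1$.

Now take expectations at $\theta=\Theta$. Use independence for data sites. For population sites, use the identity $\mathbb E[Yg(Y-1)]=\mathbb EY\cdot\mathbb Eg(Y)$ for Poisson $Y$. This yields $\sum_j2b_jw_jx_jv_j\le1$, and therefore
$$\sum_jw_jx_jv_j\le1/b,\qquad\sum_{\text{kept}}w_jv_j\le1/b. \tag{7}$$

**Step 5: A few replicas cannot distinguish data from population.** Let $\Omega=(\Theta_1,\dots,\Theta_R)$ be replicas that are independent given $D'$. Define two measures of total mass $M$ by
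$$\nu_Rf=\mathbb E\sum_{\text{data}}w_jf(\Theta^j_1,\dots,\Theta^j_R,z_j),\qquad\nu'_Rf=\mathbb E\sum_{\text{pop}}w_jf(\Theta_1,\dots,\Theta_R,z_j).$$
We claim that, for $pR\le1/4$,
$$H^2(\nu_R,\nu_R')\le24\,pRK. \tag{8}$$

Data site $j$ contributes to no replica with probability $a_j=(1-2spx_j)^R$. Put $a=(1-2sp)^R\ge1/2$. Let $O_z$ count the data sites of value $z$ that contribute to no replica, and define
$$\tilde\nu f=\frac pa\,\mathbb E\sum_zO_zf(\Omega,z).$$
This is $\nu_R$ with site $j$ reweighted by $a_j/a$. Since $|a_j-a|\le2Rsp|x_j-1|$, (2) gives
$$H^2(\nu_R,\tilde\nu)\le\|\nu_R-\tilde\nu\|_1\le4pRK .$$

Next, compare the joint law of $D'$ and all contribution counts with the reference law in which $x\equiv1$. In each replica, site $j$ adds at most $4b_jw_j(x_j-1)^2\le4b_jw_j|x_j-1|$ to the KL divergence. By (2), the total divergence is at most $4RK$.

Under the reference law, Poisson thinning shows that the $O_z$ are independent Poisson variables with means $o_z^*=anP(z)/2$, independent of $\Omega$. Let $o_z=\mathbb E[O_z\mid\Omega]$ under the true law. Apply data processing, the chain rule, and (A3) with linear functions of $(O_z)_z$. Optimizing their coefficients gives
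$$4RK\ge\mathbb E\sum_z\Big(o_z\log\frac{o_z}{o^*_z}-o_z+o_z^*\Big)\ge\mathbb E\sum_z\big(\sqrt{o_z}-\sqrt{o_z^*}\big)^2=\frac ap\,H^2(\tilde\nu,\nu_R').$$
Thus $H^2(\tilde\nu,\nu'_R)\le8pRK$, and the triangle inequality proves (8).

**Step 6: Estimating $\psi(d_j)$ from replicas.** Dropped sites may have large $v_j$, so we use an estimate that is biased downward. Let $\zeta=\xi-\lambda\xi^2$, and let $\bar\zeta_R$ be its average over the first $R$ replicas. Set
$$t_R=\frac L{\lambda R},\qquad\omega_R(y)=y-\min\{(y-2c)_+,\,t_R\},\qquad F_R=\psi(\omega_R(\bar\zeta_R)).$$
Then $F_R$ is a fixed function of the replicas and of $z$, and $\omega_R$ is 1-Lipschitz.

Write $\mathbb E_j$ and $\Pr_j$ for expectation and probability at site $j$, given $D'$. We have $\mathbb E_j\zeta=d_j-\lambda v_j$ and $\mathbb E_j\zeta^2\le Cv_j$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we also have $\mathbb E_je^{\lambda\zeta}\le e^{\lambda d_j}$. Hence
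$$\Pr\nolimits_j(\bar\zeta_R>d_j+t)\le e^{-\lambda Rt}\qquad(t\ge0). \tag{9}$$

Consider first a data site. Convexity gives $F_R\ge\psi(d_j)+x_j(\omega_R(\bar\zeta_R)-d_j)$. If $d_j\le3c/2$, then $(\bar\zeta_R-2c)_+\le(\bar\zeta_R-\mathbb E_j\zeta)^2/(2c)$. Therefore
$$\psi(d_j)-\mathbb E_jF_R\le(\lambda+CK/R)\,x_jv_j+\tfrac32t_R\mathbf 1\{d_j>3c/2\}.$$

For a population site, use $F_R\le\psi(\bar\zeta_R)$. If the site is kept, the smoothness and monotonicity of $\psi$ give $\mathbb E_jF_R\le\psi(d_j)+CKv_j/R$. If it is dropped, (9) gives $\mathbb E_jF_R\le\psi(d_j)+3/(2\lambda R)$.

Let $R_*$ be the largest power of two not exceeding $\lambda^2/p$. It exists because $\lambda^2/p\ge\lambda^4/p=KL\ge1$. It satisfies $pR_*\le\lambda^2$ and $Kt_{R_*}\le2\lambda$. Summing the bounds above with (5) and (7), we obtain
$$\Delta\le(\nu_{R_*}-\nu'_{R_*})F_{R_*}+C\lambda/b. \tag{10}$$

**Step 7: Chaining.** Put $F_{1/2}=\psi(0)$ and $f_R=F_R-F_{R/2}$ for $R=1,2,4,\dots,R_*$. There are at most $CL$ such levels. The two measures have equal mass, so
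$$(\nu_{R_*}-\nu'_{R_*})F_{R_*}=\sum_R(\nu_R-\nu_R')f_R .$$

For $R\ge2$,
$$|f_R|\le\tfrac32\Big(|\bar\zeta_R-\bar\zeta_{R/2}|+|\bar\zeta_R-\mathbb E_j\zeta|+\min\{t_R,(d_j-2c)_+\}\Big),$$
and $|f_1|\le\frac32|\zeta|$. At kept sites we therefore use
$$\mathbb E_jf_R^2\le C\big(v_j/R+t_R(d_j-2c)_+\big).$$

At dropped sites, $d_j<0$, so (9) gives $\Pr_j(\bar\zeta_R>t_R)\le e^{-L}\le c^2$. Outside this event, $0\le F_R\le\psi(2c)\le6c$, and $F_R\le C$ always. Hence $\mathbb E_jf_R^2\le Cc^2$.

Summing over sites with (5) and (7) gives
$$(\nu_R+\nu_R')f_R^2\le\frac Cb\Big(\frac1R+c+t_R\Lambda\Big).$$
By (A4), (8) and $\lambda L\le1$,
$$\sum_R(\nu_R-\nu'_R)f_R\le\frac C{\sqrt b}\sum_R\Big(\sqrt{pK}+\sqrt{pR}+\lambda^{3/2}\sqrt\Lambda\Big)\le\frac C{\sqrt b}\big(\lambda+\sqrt{\lambda\Lambda}\big)\le\frac\Lambda4+\frac{C\lambda}b .$$

**Step 8: Conclusion.** Together with (6) and (10), this shows that
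$$\mathbb E\Phi'(s)\le\frac{C\lambda}{\min\{s,1-s\}}$$
for almost every $s$. Integrate over $[n^{-2},1-n^{-2}]$, and use the Lipschitz bound on the two remaining intervals. We get
$$\mathbb E\Phi(1)\le\Phi(0)+C\lambda L+C/n .$$
Combining this with (3) and (4) proves the theorem. ∎

#### B.2.2 Proof of Theorems 4.6 and 4.7

The fit $\hat g^S$ depends only on the records outside $S$, so privacy follows from Lemma 4.4.

Let $h(z_1,\dots,z_m)$ be the probability that $|T-m^{-1}\sum_i\Gamma(z_i)|>\rho$, over a random ordering of the input and the coins of $T$. By Theorem 4.3 and Markov's inequality, $\max_SU_h(D,S)\le1/300$ except with probability $C(\alpha_0+\mathrm{Err})$. If $km\le n/2$, then (1) bounds this failure probability by $600\alpha_0$, using only linearity at $P$.

On this event, the vector $g^S=(\Gamma(Z_i))_{i\notin S}$ has loss at most $\rho$ for every $S$. So does the minimizer $\hat g^S$. Hence Lemma 4.5 applies to $e=\hat g^S-g^S$ for every $S$.

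Deleting $k$ records changes the mean of the true scores by at most $2\gamma k/n$. It changes their variance by at most $C\gamma^2k/n$, and hence their standard deviation by at most $C\gamma\sqrt{k/n}$. The accuracy statement of Lemma 4.4 now gives both bounds. ∎

#### B.2.3 Proof of Theorem 4.8

Privacy follows from (A1). In setting (a), $k/(\eta n)=O(1/\log n)$ and $km^2/n^2=O(\log^{-7}n)$, so $\mathrm{Err}\to0$. In setting (b), $km\le n/2$. In both settings, $1/m+k/n=o(n^{-1/2})$. Theorems 4.6 and 4.7 then give, uniformly,
$$\hat\tau_{\rm DP}=\frac1n\sum_i\Gamma(Z_i)+o_P(n^{-1/2}),\qquad\hat\sigma_{\rm DP}=\sigma_P+o_P(1).$$
Efficiency follows from the Berry–Esseen theorem.

It remains to verify linearity for AIPW. Let the data come from $Q\in\mathcal Q(P)$. Let $\hat\Gamma$ be the score fitted on one fold, and let $\mathbb Q$ be the empirical law of the other fold. Condition on the training fold and on the event that the rates hold. Write
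$$\mathbb Q(\hat\Gamma-\Gamma)=P(\hat\Gamma-\Gamma)+(Q-P)(\hat\Gamma-\Gamma)+(\mathbb Q-Q)(\hat\Gamma-\Gamma).$$

The first term equals
$$P\Big[(\hat\pi-\pi)\Big(\frac{\hat\mu(\cdot,1)-\mu(\cdot,1)}{\hat\pi}+\frac{\hat\mu(\cdot,0)-\mu(\cdot,0)}{1-\hat\pi}\Big)\Big],$$
which is $O(m^{-\beta_\mu-\beta_\pi})$ by Cauchy–Schwarz. The second term is at most $4B\eta=o(n^{-1/2})$ in absolute value in (a), and is zero in (b). The third term is centered. Since $Q\le2P$ and both exponents are at most $1/2$, its standard deviation is at most
$$Cm^{-1/2}(m^{-\beta_\mu}+m^{-\beta_\pi})\le Cm^{-\beta_\mu-\beta_\pi}.$$

Apply Chebyshev's inequality to each fold. It shows that $T$ is $(\rho,o(1))$-linear with $\rho=m^{-\beta_\mu-\beta_\pi}\log n+o(n^{-1/2})$. Under the stated conditions, $\rho=o(n^{-1/2})$. ∎

#### B.2.4 Proof of Theorem 5.1

The construction combines random-sign nuisances (Robins et al., 2009), secret sharing (Shamir, 1979) and a birthday coupling (compare Acharya et al., 2018; Blanc and Valiant, 2025).

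**The model.** Let $\mathbb F$ be a finite field of characteristic two with at least $n^4$ elements. Let $\chi:\mathbb F\to\{\pm1\}$ take each value equally often. Let $\mathcal F$ be the additive group of polynomials over $\mathbb F$ of degree at most $2n$.

The parameter includes a secret $f\in\mathcal F$, and we put $\theta=\chi(f(0))$. The covariate is $X=(U,f(U),V,W)$, where $U,V,W$ are independent and $U,V$ are uniform on $\mathbb F\setminus\{0\}$. The component $W$ depends on the setting.

- In (a), let $N_0=\lceil n^2\varepsilon\log n\rceil$. The parameter also includes masks $g_1,\dots,g_{N_0}\in\mathcal F$. Set $W=(J,E,g_J+Ef)$, where the cell $J$ and the side $E$ are independent and uniform on $[N_0]$ and $\{0,1\}$.
- In (b), let $N_0=\lceil n\varepsilon\log n\rceil$. Set $W=f$ with probability $1/N_0$, and leave $W$ blank otherwise.

With $s=\chi(f(V))$ and $Y\in\{\pm1\}$, define
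$$\pi(X)=\tfrac12+r_\pi s,\qquad\mu(X,A)=\tfrac12r_\mu\theta\,\big(s-2r_\pi(2A-1)\big).$$
Then $\pi\in[1/4,3/4]$, $|\mu|\le r_\mu$ and $\tau=-2\theta r_\mu r_\pi$. The variance $\sigma_P^2$ is bounded away from zero.

**The learners.** With fewer than $m_0$ records, output $\hat\pi=1/2$ and $\hat\mu=0$. Otherwise, use $m_0/2$ records to list at most $m_0^2$ candidates for $f$. In (a), list all pairwise differences of the polynomials appearing in $W$. In (b), list all non-blank values of $W$. Choose the candidate that agrees most often with the first two covariate coordinates of the next $m_0/2$ records, and output its nuisances.

We first check that $f$ is listed with probability $1-o(1/n)$. In (b), each record reveals $f$ with probability at least $0.95/N_0$, which suffices.

In (a), each of the $2N_0$ possible values of $W$ has $P$-mass $1/(2N_0)$. At most $N_0/5$ of them have $Q$-mass below $1/(4N_0)$. So at least $4N_0/5$ cells have both sides of $Q$-mass at least $1/(4N_0)$. Thin the draws so that these masses are exactly $1/(4N_0)$. Among two batches of $\lceil\sqrt{N_0}\rceil$ draws, count the pairs with side 0 of such a cell in the first batch and side 1 of the same cell in the second. This count has mean at least $1/20$ and bounded second moment. It is therefore positive with probability bounded away from zero, and in that case $f$ is listed. The $m_0/2$ records contain more than $\log^2n$ independent trials of this kind.

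Under $Q$, the true $f$ agrees with a record with probability at least $0.95$. Any other candidate agrees with probability at most $0.05+2n/(|\mathbb F|-1)\le0.1$. By Hoeffding's inequality and a union bound, $f$ is selected with probability $1-o(1/n)$. This proves part 1.

**Indistinguishability.** For each $\theta\in\{\pm1\}$, draw $f$ uniformly subject to $\chi(f(0))=\theta$. In (a), draw the masks uniformly and independently. Use the same variables $U_i,V_i$ under both priors. Also use the same cells and sides in (a), and the same pattern of blanks in (b).

With probability $1-o(1)$, the $2n$ points $U_i,V_i$ are distinct. The values $f(U_i),f(V_i)$ are then independent and uniform under either prior. For a uniform sign $s$, the treatment $A$ is uniform and $\mathbb E[s\mid A]=2r_\pi(2A-1)$. Hence $\mathbb E[Y\mid A]=0$. The triples $(f(U_i),A_i,Y_i)$ are therefore i.i.d. uniform for both values of $\theta$.

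In (a), the polynomial in the first record of each cell is uniform and independent of these triples, because of its mask. So the two datasets can be coupled to differ only in records whose cell has already appeared. There are at most $n^2/(2N_0)$ such records on average. In (b), the datasets can be coupled to differ only in the non-blank records, of which there are $n/N_0$ on average.

Both averages are at most $1/(\varepsilon\log n)$. By (A1), the output laws of any $(\varepsilon,\delta)$-DP mechanism under the two priors are within $o(1)$ in TV. This proves part 2.

Finally, an interval with uniform coverage $1-\alpha-o(1)$ must, under either prior, contain both $2r_\mu r_\pi$ and $-2r_\mu r_\pi$ with probability at least $1-2\alpha-o(1)$. The same then holds for some $P$ in the support of that prior, which proves part 3. ∎
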